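# Point Sets with Exponential Regularization Paths under Every Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a support vector machine (SVM) is a piecewise linear function of the regularization parameter. Gärtner, Jaggi and Maria showed that it can have exponentially many bends when the training points and their labels are chosen together. For parametric linear programs, such examples are destroyed by random sign changes, and one might expect random labels to do the same for the SVM.

We show that there are point sets for which no choice of labels helps. We construct $n$ points such that *every* labeling with at least two points in each class has a solution path with $2^{\Omega(n)}$ bends. The condition on the class sizes is necessary. For the SVM without offset, an exponential bound holds for all $2^n$ labelings.

## 1 Introduction

Solution path algorithms train a support vector machine for all values of its regularization parameter at once. Their running time is governed by the number of bends of the path. In experiments this number grows about linearly with the number of points [10]. In the worst case it is exponential: Gärtner, Jaggi and Maria [7] found instances with $\Omega(2^{n/2})$ bends.

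An instance consists of points and labels, and in [7] the two are closely matched. One class is the vertex set of a stretched dual Goldfarb cube. The other consists of two points, placed so that the solution is pulled across the facets of that polytope.

We ask whether this cooperation is needed. Does every point set have a short path for most labelings? Does it have at least one nontrivial labeling with a short path? Both answers are negative.

### 1.1 Complexity of Solution Paths under Relabeling

For every large $n$ we construct $n$ linearly independent points with the following property.

> Every labeling with at least two points in each class has a unique solution path, and this path has at least $2^{n/271}$ bends.

This is Theorem 10. It holds for both the $\nu$-SVM and the $C$-SVM. The Gram matrix of the points is rational and has polynomial encoding length.

If one class has a single point, then only one parameter value is feasible in problem (1) below. The theorem therefore covers every labeling for which there is a path to follow. A path has at most $3^n$ pieces, so the exponent is optimal up to a constant factor.

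A simpler version of the construction gives $3^{n/27-O(1)}$ bends for all labelings with at least $n/3+1$ points in each class. It gives the same bound for all $2^n$ labelings if the SVM has no offset (Theorem 11).

### 1.2 Earlier Bounds

After [7], Mairal and Yu [13] determined the worst case for the Lasso with $p$ variables to be exactly $(3^p+1)/2$ pieces. Sharma [14] recently gave a version of their example with polynomial encoding length. Jaggi [11] used a reduction from the Lasso to study how support vectors change when the data are rescaled. These constructions choose the labels or responses along with the points. In the other direction, Li and Singer [12] analyze the Lasso path when the design matrix is randomly perturbed. We know of no earlier lower bound for SVM paths under arbitrary, or even uniformly random, labels.

We borrow two ideas. One is to multiply the number of pieces by three with each new and much smaller scale, as in [13]. The other is to iterate a tent map. This underlies Goldfarb's cube and other deformed products [3, 8], and it is also used for neural networks [15]. The main new ingredient is a way of multiplying the number of pieces without knowing the labels.

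### 1.3 Relation to Results in the Theory of Linear Programming

The example of [7] derives from a parametric linear program with an exponential path [8]. Adler [1] and Haimovich [9] showed that such programs are fragile. Take any nondegenerate parametric linear program and reverse each inequality independently with probability $1/2$. Conditioned on being nonempty, the path then has expected length linear in the dimension. See [2] for an algorithmic use of this model.

Changing the label of a point reverses the side of the hyperplane on which it should lie. Random labels are thus the natural SVM counterpart of random signs. Our result shows that the theorem of Adler and Haimovich has no analogue here, even if the average over labelings is replaced by the minimum.

## 2 Support Vector Machines

Let $p_1,\dots,p_n$ be linearly independent points with Gram matrix $K$. Let $y_i\in\{+1,-1\}$ be their labels, and let $n_+$ and $n_-$ be the class sizes. The dual $\nu$-SVM is

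$$
\min\ \Big\|\sum_i y_i\alpha_ip_i\Big\|^2\quad\text{subject to}\quad \sum_{y_i=+1}\alpha_i=\sum_{y_i=-1}\alpha_i=1,\qquad 0\le\alpha_i\le\mu, \tag{1}
$$

where $1/\min(n_+,n_-)\le\mu\le1$. This is the distance problem between the reduced convex hulls of the two classes [4, 6].

Since $K$ is positive definite, the solution is unique. It is continuous and piecewise linear in $\mu$, and a *bend* is a parameter value at which it is not differentiable. Exchanging the two labels leaves $\alpha$ unchanged.

### 2.1 Optimality Conditions

We call $\alpha_i$ the *weight* of point $i$, and we call the point *saturated* if $\alpha_i=\mu$. Put

$$\beta_i=y_i\alpha_i,\qquad w=\sum_i\beta_ip_i,\qquad \sigma_i=p_i^Tw=(K\beta)_i .$$

The number $\sigma_i$ is the *score* of point $i$. By the Karush–Kuhn–Tucker conditions, a feasible $\alpha$ is optimal if and only if there are two *levels* $\rho_+,\rho_-$ with

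$$
\alpha_i<\mu\ \Rightarrow\ y_i\sigma_i\ge\rho_{y_i},\qquad\qquad \alpha_i>0\ \Rightarrow\ y_i\sigma_i\le\rho_{y_i}. \tag{2}
$$

In particular, for two points with the same label $y$,

$$
y\sigma_i<y\sigma_k\quad\Rightarrow\quad \alpha_i=\mu\ \text{ or }\ \alpha_k=0. \tag{3}
$$

### 2.2 Counting Bends

A linear form in $\beta$ *changes sign $t$ times* if it takes nonzero values of alternating sign at $t+1$ increasing parameter values.

**Observation 1.** *If a linear form in $\beta$ changes sign $t$ times, then the paths of $\alpha$ and $w$ have at least $t-1$ bends. The same holds for the $C$-SVM.*

*Proof.* By linear independence, the form is also linear in $w$. It changes sign at most once on each linear piece.

For the $C$-SVM we use the standard correspondence [5]. Put $\rho=(\rho_++\rho_-)/2$. By (2),

$$2\rho\ge\sum_i\alpha_iy_i\sigma_i=\|w\|^2>0.$$

Then $\alpha/\rho$ satisfies the optimality conditions of the dual $C$-SVM with $C=\mu/\rho$ and offset $(\rho_--\rho_+)/(2\rho)$. The sum of the dual variables divided by $C$ is a nonincreasing function of $C$, and here it equals $2/\mu$. So the correspondence preserves both the signs and their order. ∎

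## 3 A First Example with Three Points

This section is informal and only explains the idea. Place three points almost on top of each other. Whatever their labels are, two of them agree, say points 1 and 2. By (3), these two cannot share their weight evenly unless their scores are equal. Hence $\beta_1-\beta_2$ jumps whenever $\sigma_1-\sigma_2$ passes through zero, and its sign is opposite to that of $\sigma_1-\sigma_2$.

We can position the points so that $\sigma_1-\sigma_2$ is essentially a small positive multiple of a given linear form $f$. For a small $a>0$, consider

$$f'=f+a(\beta_1-\beta_2).$$

Where $f$ goes from positive to negative, $f'$ has the signs $+,-,+,-$. So $f'$ changes sign three times as often as $f$. If points 1 and 2 have different labels, nothing may be gained. But nothing is lost either, because $a$ is small.

We therefore maintain three forms, one for each of the pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. Each new triple of points multiplies the number of sign changes of at least one form by three. After $q$ triples, some form has about $3^{q/3}$ sign changes.

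This fails when one class is so small that nearly all its points sit in separate triples, where their neighbours cancel them. But then nearly all other labels are known, and we can use a construction for known labels.

## 4 The General Construction

### 4.1 Scales

Let $h\ge10$ be an integer, $q=2h$ and $N=15q$. We use a small number $\varepsilon>0$ and its powers

$$\zeta=\varepsilon^{3N+3},\qquad \xi=\zeta^2,\qquad \omega=\xi^{4N+1},\qquad \Lambda_i=\varepsilon^{4+i}.$$

Throughout Section 4, $O(t)$ denotes a quantity of absolute value at most $2^{\mathrm{poly}(n)}t$. The polynomial does not depend on $\varepsilon$, the labels or the parameter. We take $\varepsilon=2^{-P(n)}$ for a sufficiently large polynomial $P$. Note that $\mu\ge1/n$ and $|\beta_i|\le1$.

### 4.2 The Point Set

We define the points by their Gram matrix $K=K_0+E$.

**Definition 1.** The matrix $K_0$ is block diagonal, with three kinds of blocks.

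- There are three *seeds* $z_1,z_2,z_3$, with diagonal entries $D_{z_a}=\varepsilon^{4-a}$.
- There are $N$ *triples*. Triple $m$ consists of the points $(m,1),(m,2),(m,3)$. Its block is $J+\xi^{4m}I$, where $J$ is the all-ones matrix.
- There are 180 *chains*, each with at least $h$ and at most $N$ points. Chain number $\gamma\in\{1,\dots,180\}$ has the block $D_\gamma I$, where $D_\gamma=\omega^{-\gamma}$.

Seeds and chain points are called *singles*, and $D_i$ is the diagonal entry of a single $i$. For a triple we write $B_m=\beta_{m,1}+\beta_{m,2}+\beta_{m,3}$. Thus

$$
\beta^TK_0\beta=\sum_{i\text{ single}}D_i\beta_i^2+\sum_m\Big(B_m^2+\xi^{4m}\sum_j\beta_{m,j}^2\Big). \tag{4}
$$

**Definition 2.** Divide the triples into five *groups*, and each group into three *tracks* of $q$ triples. The three tracks of a group correspond to the three pairs of seeds. For a track with seeds $z,z'$, where $D_z<D_{z'}$, define the linear forms

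$$
G^m_j=j\beta_{z'}-\frac{j^2}{8}\beta_z+\sum_{\substack{m'\le m\\ m'\text{ in the track}}}\varepsilon^{6m'}\beta_{m',j}\qquad(0\le m\le N,\quad j=1,2,3).
$$

In particular,

$$
G^0_j-G^0_k=(j-k)\Big(\beta_{z'}-\frac{j+k}{8}\beta_z\Big). \tag{5}
$$

**Definition 3.** Divide the chains into three *batches* of 60, indexed by $\kappa\in\mathbb Z_3$. A batch has one chain for each choice of two of the five groups and of a permutation $(\pi_1,\pi_2,\pi_3)$ of $(-1,0,1)$. The chain is *attached* to these two groups.

Consider a chain $\gamma$ in batch $\kappa$, with points $s_1,s_2,\dots$. Let $j_0$ be the index with $\pi_{j_0}=0$, and let $P_m=\sum_j\pi_j\beta_{m,j}$. With $m$ ranging over the triples of the two groups, define

$$
T=\sum_mP_m,\qquad U=\sum_m\Big(\frac{m}{2N}P_m+\frac{\beta_{m,j_0}}{400N}\Big)+\frac1\xi\sum_{s\text{ in batch }\kappa-1}\beta_s,
$$

$$
v_i=\frac{D_\gamma}{\Lambda_i}\beta_{s_i},\qquad u_1=U,\qquad u_{i+1}=4v_i-2u_i-T .
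$$

**Definition 4.** We say that point $i$ *reads* a linear form if, for every $\beta_k$ occurring in that form, $E_{ik}=E_{ki}$ is the coefficient of $\beta_k$.

- The triple point $(m,j)$ reads $\xi^{4m-1}G_j^{m-1}$, taken from its own track.
- The chain point $s_i$ reads $-\Lambda_iu_i$, taken from its own chain.

All other entries of $E$ are zero.

No point reads itself, and no two points read each other, so $E$ is well defined. The form $u_i$ is a combination of $U,T,v_1,\dots,v_{i-1}$ with coefficients $O(1)$. Hence the nonzero entries of $E$ have the following sizes.

| Pair of points | Entry of $E$ |
|---|---|
| point of triple $m$, and a seed or a point of an earlier triple | $O(\xi^{4m-1})$ |
| chain point, and a point of a triple in an attached group | $O(\varepsilon^5)$ |
| chain points in different batches | $O(1/\xi)$ |
| two points of chain $\gamma$ | $O(\varepsilon D_\gamma)$ |

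### 4.3 Estimating the Scores

**Lemma 2.** *For all $\beta\in\mathbb R^n$, we have $\beta^TK\beta=(1+O(\varepsilon))\,\beta^TK_0\beta$. In particular, $K$ is the Gram matrix of $n$ linearly independent points in $\mathbb R^n$.*

*Proof.* Let $d_i=D_i$ for a single and $d_i=\xi^{4m}$ for a point of triple $m$. Each row of the table gives $E_{ik}=O(\varepsilon\sqrt{d_id_k})$. Therefore $\beta^TE\beta=O(\varepsilon\sum_id_i\beta_i^2)$. By (4), $\sum_i d_i\beta_i^2\le\beta^TK_0\beta$. ∎

Let $\bar\alpha_\gamma$ be the largest weight in chain $\gamma$, and let $\bar\alpha$ be the largest weight in any chain. The table gives

$$
\begin{aligned}
\sigma_z&=D_z\beta_z+O(\xi^3)&&\text{for a seed},\\
\sigma_{m,j}&=B_m+O(\xi^3+\varepsilon^5\bar\alpha)&&\text{for a triple point},\\
\sigma_s&=D_\gamma\big(\beta_s+O(\varepsilon\bar\alpha_\gamma)\big)+O(1/\xi)&&\text{for a point of chain }\gamma.
\end{aligned} \tag{6}
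$$

Often the following weaker estimates suffice:

$$
y_i\sigma_i=D_i(\alpha_i+O(\varepsilon))\ \text{ for singles},\qquad \sigma_{m,j}=B_m+O(\varepsilon^5). \tag{7}
$$

**Lemma 3.** *Suppose that (2) holds.*

*(i) If $\rho\ge0$ is an upper bound on the levels of the labels occurring in chain $\gamma$, then $\bar\alpha_\gamma=O(\rho/D_\gamma+\xi^{4N})$.*

*(ii) If all chains attached to the group of triple $m$ have weights $O(\xi^{4N})$, then*

$$
\sigma_{m,j}-\sigma_{m,k}=\xi^{4m-1}\big(G_j^{m-1}-G_k^{m-1}+O(\xi)\big). \tag{8}
$$

*Proof.* (i) If $\bar\alpha_\gamma>0$, apply (2) and (6) to a heaviest point of the chain. This gives $\rho\ge D_\gamma\bar\alpha_\gamma(1+O(\varepsilon))+O(1/\xi)$. Now use $1/(\xi D_\gamma)\le\xi^{4N}$.

(ii) The score $\sigma_{m,j}$ consists of $B_m+\xi^{4m-1}G_j^{m-1}$ and three further contributions. These are $\xi^{4m}\beta_{m,j}$ from the point itself, $O(\xi^{4m+3})$ from later triples, and $O(\xi^{4N})$ from chains. ∎

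A triple is *mixed* if it contains both labels, and *pure* otherwise. In a mixed triple, the two points with the majority label are the *mates*, and the third is the *odd point*. The *excess* of a triple with majority label $y$ is $e_m=yB_m$. For a pure triple, this is its total weight.

**Lemma 4.** *Suppose that (2) holds with $\rho_+,\rho_-\ge\varepsilon^4$. Then every odd point is saturated, and every triple with majority label $y$ satisfies*

$$\min\big(\mu,\ \rho_y+O(\varepsilon^5)\big)\ \le\ e_m\ \le\ \rho_y+O(\varepsilon^5).$$

*Proof.* Suppose an odd point is not saturated. Then (2) and (7) give $yB_m\le-\varepsilon^4/2$. So its mates have $y\sigma<0<\rho_y$ and are saturated. This gives $yB_m\ge\mu$, a contradiction.

The points with label $y$ thus have total weight $\mu+e_m$ in a mixed triple, and $e_m$ in a pure one. If $e_m<\mu$, one of them is not saturated, and (2) and (7) give the lower bound. In every case $e_m>0$. So one of them has positive weight, which gives the upper bound. ∎

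From now on we fix a labeling, and $r$ denotes its number of mixed triples.

### 4.4 Many Sign Changes from the Triples

In this section we assume $n_+,n_-\ge r+2$. After exchanging the labels if necessary, at least two seeds are positive. Let $z,z'$ be the first two of them. Then $D_z\le\varepsilon D_{z'}$ and $\varepsilon^2\le D_{z'}\le\varepsilon$. Every other positive single $i$ has $D_i\ge D_{z'}/\varepsilon$.

We consider the feasible parameter values

$$\mu=\frac1{r+1+x},\qquad \frac14\le x\le\frac34 .$$

Call a triple *regular* if its majority label is the majority label of at least four triples. At most three triples are not regular.

**Lemma 5.** *For these parameter values, the solution of (1) has the following properties.*

*(i) $\beta_z=\mu$ and $\beta_{z'}=x\mu+O(\varepsilon)$.*

*(ii) Every odd point is saturated, and every regular triple has $\varepsilon^4/2\le e_m\le\mu/2$.*

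*(iii) There is a group, not depending on $x$, all of whose triples satisfy (8).*

*Proof.* We first show that both levels exceed $\varepsilon^4$. Suppose $\rho_y\le\varepsilon^4$. By (2) and (7), every single with label $y$ has weight $O(\varepsilon)$.

Likewise, in a triple in which label $y$ has positive weight, we have $yB_m\le\varepsilon^4+O(\varepsilon^5)$. So the weight of label $y$ there exceeds that of the other label by at most $O(\varepsilon)$. It is therefore $O(\varepsilon)$ in a pure triple. In a mixed triple it is at most $\mu+O(\varepsilon)$, because one of the two labels occurs only once. The total weight of label $y$ is at most $r\mu+O(\varepsilon)<1$, a contradiction.

Lemma 4 now applies. Subtracting $\mu$ for each mixed triple, we obtain for each label $y$

$$
\sum_{\text{singles with label }y}\alpha_i\ +\sum_{\text{triples with majority }y}e_m\ =\ (1+x)\mu\ <\ 2\mu . \tag{9}
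$$

All terms are nonnegative. In particular, two singles with the same label cannot both be saturated.

(i) One of $z,z'$ is not saturated, so $\rho_+\le2D_{z'}$. Hence all other positive singles have weight $O(\varepsilon)$, and all triples with positive majority have excess $O(\varepsilon)$. By (9),

$$\alpha_z+\alpha_{z'}=(1+x)\mu+O(\varepsilon).$$

It follows that $\alpha_{z'}\ge\mu/5$, and so $\rho_+\ge D_{z'}\mu/6>2D_z\ge\sigma_z$. Thus $z$ is saturated, and (i) follows.

(ii) Suppose at least four triples have majority label $y$. By (9), one of them has excess at most $7\mu/16$. Lemma 4 gives $\rho_y\le7\mu/16+O(\varepsilon^5)$. Applying Lemma 4 to each of these triples gives both bounds.

(iii) A chain without negative points has weights $O(\xi^{4N})$, by Lemma 3(i) and $\rho_+\le2\varepsilon$. If at least two chains contain negative points, let $\gamma_1<\gamma_2$ be the first two. They contain a negative point that is not saturated, so $\rho_-\le2D_{\gamma_2}$. By Lemma 3(i), every chain $\gamma>\gamma_2$ then has weights $O(\xi^{4N})$.

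So this bound holds for all but at most two chains, and these two are determined by the labeling. They are attached to at most four groups. Lemma 3(ii) applies to a remaining group. ∎

We can now carry out the plan of Section 3. The next proof uses only (2), the conclusions of Lemma 5, and continuity in $x$.

**Lemma 6.** *Some linear form in $\beta$ changes sign at least $3^{q/3-1}$ times.*

*Proof.* We use the track for $z,z'$ in the group from Lemma 5(iii). By (5) and Lemma 5(i), for every $m$,

$$
G_j^m-G_k^m=(j-k)\,\mu\Big(x-\frac{j+k}8\Big)+O(\varepsilon). \tag{10}
$$

Let $W_{jk}$ be the interval $|x-(j+k)/8|\le1/20$. Assign a pair to each regular triple of the track:

- to a mixed triple, the pair of its mates;
- to a pure positive triple, the pair $\{1,3\}$;
- to a pure negative triple, the pair $\{1,2\}$.

*Claim. If triple $m$ is assigned $\{j,k\}$, if $x\in W_{jk}$, and if $\sigma_{m,j}>\sigma_{m,k}$, then $\beta_{m,j}-\beta_{m,k}\le-\varepsilon^4/2$.*

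Let $S=\alpha_{m,j}+\alpha_{m,k}$. In a mixed triple, $S=\mu+e_m$.

In a pure triple no point is saturated, since $e_m\le\mu/2$. By (8) and (10), point 2 has the strictly largest score on $W_{13}$, and point 3 has the strictly smallest score on $W_{12}$. In both cases, the point outside the assigned pair has the strictly largest value of $y\sigma$. By (3) it has weight zero, and so $S=e_m$.

Now apply (3) to the assigned pair. The point with the smaller value of $y\sigma$ is heavier than the other, by either $S$ or $2\mu-S$. Both numbers are at least $\varepsilon^4/2$. For either label $y$, this proves the claim.

Some pair $\{j,k\}$ is assigned to at least $(q-3)/3$ triples. Fix this pair, and put

$$f_m=G_j^m-G_k^m,\qquad \delta_m=\varepsilon^{6m+5}.$$

An *alternation of length $t$* for $f_m$ is an increasing sequence of $t+1$ points of $W_{jk}$ at which $f_m$ has alternating signs and $|f_m|\ge\delta_m$. By (10), the endpoints of $W_{jk}$ form an alternation of length 1 for $f_0$.

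We have $|f_m-f_{m-1}|\le2\varepsilon^{6m}\le\delta_{m-1}-\delta_m$. Hence every alternation for $f_{m-1}$ is one for $f_m$.

Now suppose that triple $m$ is assigned $\{j,k\}$. Let $x_1<x_4$ be consecutive points of an alternation for $f_{m-1}$, say with $f_{m-1}(x_1)>0$. By continuity there are $x_1<x_2<x_3<x_4$ with $f_{m-1}(x_2)=\delta_m$ and $f_{m-1}(x_3)=-\delta_m$.

Since $\delta_m\ge\xi/\varepsilon$, equation (8) gives $\sigma_{m,j}>\sigma_{m,k}$ at $x_2$. The claim yields

$$f_m(x_2)\le\delta_m-\varepsilon^{6m+4}/2\le-\delta_m .$$

In the same way, $f_m(x_3)\ge\delta_m$. So each triple assigned $\{j,k\}$ multiplies the length of the alternation by three, and $f_N$ is the desired form. ∎

### 4.5 Many Sign Changes from a Chain

Up to exchanging the labels, the remaining case is $2\le n_-\le r+1$. Every mixed triple contains a negative point, so at most one single is negative. We can therefore fix $\kappa$ such that the batches $\kappa$ and $\kappa+1$ are entirely positive. All $\mu\in[1/2,1]$ are feasible.

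#### 4.5.1 The Tent Map

A positive chain turns a small change of $U/T$ into many sign changes.

**Lemma 7.** *Consider a chain of batch $\kappa$ and an interval $[\mu^*,1]\subseteq[1/2,1]$. Suppose that on this interval all singles have weight $O(\zeta)$ and all $B_m$ are $O(\zeta)$.*

*(i) On this interval, $\rho_+=O(\zeta)$.*

*(ii) Suppose also that $1/2\le T\le3$ on the interval, that $|U/T|\le3/4$ at $\mu=1$, and that the values of $U/T$ at $\mu^*$ and at $1$ differ by at least $1/(2000N)$. Then $u_h$ changes sign at least $2^h/(8000N)-2$ times.*

*Proof.* (i) By (6), all seeds and triple points have score $O(\zeta)$. There is a positive seed, and it is not saturated. There is also a positive triple point with positive weight. By (2), $\rho_+$ lies between their scores.

(ii) Consider a parameter value with $|U|\le T$, and let $V=\max_iv_i$. All $v_i$ are nonnegative.

By (i) and Lemma 3(i), the weights in batch $\kappa+1$ are $O(\xi^{4N})$. So that batch contributes $O(\zeta)$ to the score of $s_i$. A later point $s_k$ of the same chain contributes

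$$O\Big(\frac{\Lambda_kD_\gamma}{\Lambda_i}\Big)\cdot\frac{\Lambda_kv_k}{D_\gamma}=\Lambda_i\,O(\varepsilon^2V).$$

Since $\zeta\le\varepsilon\Lambda_i$, we obtain

$$\sigma_{s_i}-\rho_+=\Lambda_i\big(v_i-u_i+O(\varepsilon(1+V))\big).$$

The point $s_i$ is not saturated. By (2), the left side is nonnegative, and it vanishes if $v_i>0$. Therefore

$$v_i=\max(u_i,0)+O(\varepsilon(1+V)),\qquad u_{i+1}=2|u_i|-T+O(\varepsilon(1+V)).$$

Let $\varphi(t)=2|t|-1$, which maps $[-1,1]$ to itself. Each step at most doubles the error inherited from the previous one. So induction gives

$$u_i=T\varphi^{i-1}(U/T)+O(\varepsilon(1+V)).$$

It follows that $V\le3+O(\varepsilon(1+V))$. Hence $V\le4$, and the error is $O(\varepsilon)$.

The iterate $\varphi^{h-1}$ takes the values $1$ and $-1$ alternately on a grid in $[-1,1]$ with spacing $2^{2-h}$. By assumption, $U/T$ crosses a subinterval of $[-1,1]$ of length $1/(2000N)$. By continuity, it visits at least $2^h/(8000N)-1$ consecutive grid points in order. At these, $u_h$ alternates in sign. ∎

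To find such a chain and interval, we compare objective values. By (4),

$$
\beta^TK_0\beta\le2\xi^{4m}\quad\Rightarrow\quad
\begin{cases}
\text{all seeds have weight }O(\xi),\\
\text{all chain weights and all }B_{m'}\text{ are }O(\xi^2),\\
\text{all weights in pure triples and in triples }m'<m\text{ are }O(\xi^2).
\end{cases} \tag{11}
$$

Let $m$ be a mixed triple. At $\mu=1$ it is feasible to give weight 1 to its odd point and weight $1/2$ to each mate. By Lemma 2, the optimum at $\mu=1$ therefore satisfies

$$
\beta^TK_0\beta\le\big(\tfrac32+O(\varepsilon)\big)\xi^{4m}. \tag{12}
$$

#### 4.5.2 At Least Two Mixed Triples

**Lemma 8.** *If $r\ge2$, then some chain and some interval satisfy all assumptions of Lemma 7.*

*Proof.* Let $m_1<m_2$ be the last two mixed triples, and let $a_1,a_2$ be the weights of their odd points.

For $\mu\ge1/2$ it is feasible to give weight $1/2$ to one point of each label in each of these two triples. By Lemma 2, the optimum has $\beta^TK_0\beta\le2\xi^{4m_1}$. By (11), all $B_m$ and all weights outside these two triples are $O(\xi)$, and all chain weights are $O(\xi^2)$. The total weight is 2, so $a_1+a_2=1+O(\xi)$.

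At $\mu=1$, applying (11) and (12) to $m_2$ gives $a_1=O(\xi)$. At $\mu=1/2$ we have $a_2\le1/2$, so $a_1>1/4$. Let $\mu^*$ be the largest parameter value with $a_1=1/8$. Then $a_1\le1/8$ on $[\mu^*,1]$.

Take a chain of batch $\kappa$ that is attached to the groups of both triples. Choose its permutation $\pi$ so that its value at the odd point of $m_2$ is the label of that point, and its value at the odd point of $m_1$ is nonzero. Both conditions can be met together.

In each of the two triples, $|P_m|$ is then the weight of the odd point plus the weight of one mate. Up to errors $O(\xi)$,

$$a_2\le P_{m_2}\le2a_2,\qquad a_1\le|P_{m_1}|\le2a_1,\qquad T=P_{m_1}+P_{m_2}.$$

On $[\mu^*,1]$ this gives $5/8\le T\le2$, again up to $O(\xi)$. Moreover,

$$\frac UT=\frac{m_2}{2N}+\frac{(m_1-m_2)P_{m_1}}{2NT}+\frac{\beta_{m_1,j_0}+\beta_{m_2,j_0}}{400NT}+O(\xi).$$

The third term has absolute value at most $1/(200N)$. The second is $O(\xi)$ at $\mu=1$, and it has absolute value at least $1/(48N)$ at $\mu^*$. So $|U/T|\le3/4$ at $\mu=1$, and $U/T$ changes by at least $1/(100N)$. ∎

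#### 4.5.3 One Mixed Triple

The last case arises only when a class has exactly two points.

**Lemma 9.** *If $r=1$ and $n_-=2$, then some chain and some interval satisfy all assumptions of Lemma 7.*

*Proof.* Let $m$ be the mixed triple. All other triples are pure and positive. Let $A$ be the total weight outside triple $m$.

At $\mu=1$, (11) and (12) give $A=O(\xi)$. At $\mu=1/2$, the odd point carries at most half the weight of its class, so $A\ge1/2$. Let $\mu^*$ be the largest parameter value with $A=\zeta$.

On $[\mu^*,1]$ we have $A\le\zeta$. So the odd point has weight at least $1-\zeta$, and the same holds for the two mates together. In particular $\mu\ge1-\zeta$, all $B_{m'}$ are $O(\zeta)$, and Lemma 7(i) gives $\rho_+=O(\zeta)$.

Take a chain of batch $\kappa$ attached to the group of $m$, such that the value of $\pi$ at the odd point is the label of that point. Then $(m,j_0)$ is a mate. Let $a$ be its weight and $y$ its label. On $[\mu^*,1]$ we have $T=2-a+O(\zeta)$ and

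$$
\frac UT=\frac m{2N}+\frac{y}{400N}\cdot\frac a{2-a}+\frac1{\xi T}\sum_{s\text{ in batch }\kappa-1}\beta_s+O(\zeta). \tag{13}
$$

At $\mu=1$, the third term is $O(\xi)$ by (11). Also, (4) and (12) give $1+a^2+(1-a)^2\le3/2+O(\varepsilon)$. Hence $a=1/2+O(\sqrt\varepsilon)$ and $a/(2-a)=1/3+O(\sqrt\varepsilon)$. In particular $|U/T|\le3/4$. It remains to evaluate (13) at $\mu^*$.

*Case 1: some chain point $s$ is negative.* This point lies in batch $\kappa-1$, and the mates are positive. By (2) and (6), every positive chain point has weight $O(\varepsilon\zeta)$.

Suppose $\alpha_s<\zeta/3$. Since $\sum_i\beta_i=0$, we have $B_m=2\alpha_s-\zeta<-\zeta/3$. One mate is not saturated, so (2) and (6) give $\rho_+<-\zeta/4$. The seeds and the points of the other triples have scores at least $-O(\varepsilon\zeta)$, so their weights vanish. Then $A=\alpha_s+O(\varepsilon\zeta)<\zeta$, a contradiction.

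Hence $\alpha_s\ge\zeta/3$. As $\xi=\zeta^2$, the third term of (13) is at most $-1/(12\zeta)$. So $U/T<-1$ at $\mu^*$.

*Case 2: all chain points are positive.* By Lemma 3, all chain weights are $O(\xi^{4N})$, and (8) holds. We first show

$$\rho_+\ge\varepsilon^3\zeta/(4n).$$

If a negative seed has weight at least $2\zeta/3$, then $B_m\ge\zeta/3$. Applying (2) and (6) to a positive point of triple $m$ with positive weight gives the bound. Otherwise, some positive point outside triple $m$ has weight at least $\zeta/(3n)$. It is a seed or belongs to a pure triple, and (2) and (6) again give the bound.

By (2) and (6), every positive seed $i$ now has weight

$$\rho_+/D_i+O(\xi^2)\ \ge\ \varepsilon^2\zeta/(5n).$$

Let $z,z'$ be the seeds of the track of $m$. At most one of them is negative. If both are positive, then $\alpha_{z'}\le2\varepsilon\alpha_z$. If their labels differ, the two terms in (5) cannot cancel. Either way, the indices $j,k$ of the mates satisfy $|G_j^0-G_k^0|\ge\varepsilon^3\zeta$.

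Replacing $G^0$ by $G^{m-1}$ changes this difference by $O(\varepsilon^6\zeta)$. By (8), the two mates therefore have different scores. By (3), $a$ is within $O(\zeta)$ of 0 or 1, and so is $a/(2-a)$. Thus (13) has changed by at least $1/(1200N)-O(\sqrt\varepsilon)\ge1/(2000N)$. ∎

### 4.6 The Solution Path

**Theorem 10.** *For every sufficiently large $n$, there are $n$ linearly independent points in $\mathbb R^n$ with the following property. For every labeling with $n_+,n_-\ge2$, the solution path of (1) is unique and has at least $2^{n/271}$ bends. The same bound holds for the $C$-SVM. The Gram matrix is rational and has encoding length polynomial in $n$.*

*Proof.* Let $h=\lfloor(n-3)/270\rfloor$. With chains of length $h$, the construction has $3+90h+180h$ points. We add the fewer than 270 missing points to one chain, whose length is then still at most $N=30h$. The entries of $K$ involve powers of $\varepsilon$ with exponents of polynomial size, so they have polynomial encoding length. Lemma 2 gives linear independence, and hence uniqueness.

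Fix a labeling with $n_+,n_-\ge2$. If both classes have at least $r+2$ points, Lemma 6 gives a form with at least $3^{2h/3-1}\ge2^h/3$ sign changes. Otherwise $r\ge1$, and Lemma 8 or Lemma 9 applies. Lemma 7 then gives a form with at least $2^h/(8000N)-2$ sign changes.

By Observation 1, there are at least $2^h/(8000N)-3$ bends in both cases. This exceeds $2^{n/271}$ for large $n$. ∎

The chains and the five groups serve only to handle unbalanced labelings. Without them the exponent improves. The smaller construction also covers the SVM *without offset*,

$$
\min_w\ \tfrac12\|w\|^2+C\sum_i\max(0,\,1-y_i\,p_i^Tw), \tag{14}
$$

for which every labeling is meaningful.

**Theorem 11.** *Let $n=9q+3$ with $q\ge3$. There are $n$ linearly independent points whose solution path has at least $3^{(n-30)/27}-1$ bends in each of the following settings:*

*(i) for (1) and for the $C$-SVM, under every labeling with $n_+,n_-\ge n/3+1$;*

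*(ii) for (14), under each of the $2^n$ labelings.*

*Proof.* Use the three seeds, one group of $N=3q$ triples, and no chains. Lemmas 2–6 hold with the same proofs, and (8) holds for every triple. Note that $q/3-1=(n-30)/27$.

(i) We have $r+2\le3q+2=n/3+1$, so Lemma 6 and Observation 1 apply.

(ii) The solution of (14) is $C\sum_iy_i\alpha_ip_i$, where $\alpha\in[0,1]^n$ satisfies (2) with $\mu=1$ and $\rho_+=\rho_-=1/C$. This $\alpha$ is unique and continuous in $C$.

Choose $z,z'$ as in Section 4.4, and put $1/C=xD_{z'}$ for $x\in[1/4,3/4]$. By (2) and (7), $\alpha_z=1$ and $\alpha_{z'}=x+O(\varepsilon)$. Both levels lie between $\varepsilon^2/4$ and $\varepsilon$. By Lemma 4, all odd points are saturated and all excesses lie in $[\varepsilon^4/2,\,1/2]$.

So the conclusions of Lemma 5 hold, and Lemma 6 gives a form with at least $3^{q/3-1}$ sign changes. This form is linear in the solution of (14) up to the positive factor $C$, and the bound follows as in Observation 1. ∎

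## 5 Conclusion

We have shown that the training points alone can force an exponential solution path. On the point set of Theorem 10, the bound holds for uniformly random labels, for noisy labels, and for labels given by any classifier, as long as each class has two points. Hence no assumption on the labels alone can explain the short paths seen in practice, unlike in the sign-invariant model of linear programming. An explanation must also use properties of the points.

We have not tried to optimize the constants in the exponents, and they are much smaller than what [7] achieves for one chosen labeling. We have also counted only bends. It remains open whether one point set can force exponentially many distinct sets of support vectors under every labeling.
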